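\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\KL}{KL}

\title{Adversarially Robust Proper Agnostic Learning\\ of Halfspaces in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

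\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn an adversarially robust halfspace properly under agnostic noise, for an arbitrary perturbation norm. For every fixed radius $\gamma$ and approximation ratio $\alpha$, we show that it is exponential in the fat-shattering dimension at scale $\Theta(\alpha\gamma)$: we give an algorithm and a nearly matching conditional lower bound. For $L_\infty$ perturbations the algorithm takes time $d^{O(\log^2(2/\gamma)/(\alpha\gamma)^2)}\poly(d/\eps)$.

We also determine the black-box cost of agnostic noise beyond halfspaces. Any realizable learner with expected error $m/t$ on $t$ samples can be made $(1+\delta)$-agnostic, without changing its output class, at an overhead of $\exp(\Theta(m\log^2(1/\delta)))$. For classes of VC dimension $v$ with a consistency oracle, the optimal overhead is $(\alpha/(\alpha-1))^{\Theta(v)}$.
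\end{abstract}

\section{Introduction}

A classifier deployed against an adversary must cope with two difficulties. Its inputs may be perturbed at test time, and its training labels need not agree with any robust classifier. For halfspaces, the first difficulty alone is handled by convex programming~\cite{MGDS20}. The two together make learning computationally hard.

Diakonikolas, Kane and Manurangsi~\cite{DKM20} studied this problem for $L_p$ perturbations with $p\ge2$. Their algorithm simulates an online learner, and takes time exponential in its mistake bound and polynomial in the remaining parameters. Their work raises two questions. First, the perturbation set is a modelling choice: what is the complexity for an arbitrary norm and an arbitrary approximation ratio? Second, the mistake bound measures performance on worst-case sequences, and is infinite already for thresholds on the line. Does it really determine the cost of noise on i.i.d.\ data? We show that the cost is determined by a statistical quantity instead.

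We begin with the model. Let $\|\cdot\|$ be a norm on $\R^d$ and let $K$ be the unit ball of its dual. The domain $\cX$ is a symmetric convex subset of the unit ball of $\|\cdot\|$. The halfspace $w$ predicts $+1$ on $x$ if $\ip wx\ge0$, and $-1$ otherwise. For a distribution $\cD$ on $\cX\times\{\pm1\}$ and $0<\gamma<1$, put
\[
\err_\gamma(w)=\Pr_{(x,y)\sim\cD}[y\ip wx<\gamma],\qquad \opt_\gamma=\inf_{w\in K}\err_\gamma(w).
\]
If $w$ has dual norm one, $\err_\gamma(w)$ is the probability that some perturbation of norm less than $\gamma$ causes a mistake. As in~\cite{DKM20}, a proper \emph{$\nu$-robust $\alpha$-agnostic learner} receives i.i.d.\ samples from $\cD$ and, with probability $2/3$, outputs $w\in K$ with
\[
\err_{(1-\nu)\gamma}(w)\le\alpha\cdot\opt_\gamma+\eps .
\]
We assume that the norm is efficiently computable and within a factor $2^{\poly(d)}$ of the Euclidean norm. The convex programs below can then be solved to any prescribed accuracy in polynomial time~\cite{GLS88}.

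\begin{definition}
The \emph{shattering dimension} $\sh(\beta)$ is the largest $N$ for which there are $v_1,\dots,v_N\in\cX$ with $\|\sum_ia_iv_i\|\ge\beta\sum_i|a_i|$ for all $a\in\R^N$. The \emph{Rademacher dimension} $\rad(\beta)$ is one plus the largest $k\ge0$ for which there are $x_1,\dots,x_k\in\cX$ with $\E\|\sum_i\sigma_ix_i\|\ge\beta k$, where the $\sigma_i$ are independent uniform signs.
\end{definition}

By duality, $\sh(\beta)$ is the largest number of points that $K$ shatters with margin $\beta$. John's theorem gives $\rad(\beta)\le1+d/\beta^2$. On the unit ball of $L_p$ we have $\rad(\beta)=O(p/\beta^2)$ for $2\le p<\infty$, and $\rad(\beta)=O(\log(2d)/\beta^2)$ for $p=\infty$. At fixed scales the two dimensions are equivalent, by Elton's theorem in the form proved by Mendelson and Vershynin.

\begin{fact}[\cite{Elt83,MV03}]\label{fact:elton}
There are absolute constants $c,C>0$ with $\sh(\beta)\le\rad(\beta)\le1+C\beta^{-2}\sh(c\beta)$.
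\end{fact}

\subsection{Our Contributions}

Throughout, $L=\ln\frac{\alpha}{\alpha-1}$. Thus $L\approx\ln(1/\delta)$ for $\alpha=1+\delta$ close to one, and $L\approx1/\alpha$ for large $\alpha$. Our algorithms are given the value of the dimension that appears in their running time.

\begin{theorem}[Robust Learning Algorithm]\label{thm:alg}
For every norm and domain, and all $0<\gamma,\nu<1$ and $\alpha>1$, there is a proper $\nu$-robust $\alpha$-agnostic learner with running time $T\cdot\poly(d\alpha/(\eps\nu\gamma))$, where
\begin{enumerate}
\item[(a)] $T=\exp\big(O(\rad(\nu\gamma/4)\cdot(L+L^2))\big)$, and
\item[(b)] if $\alpha\ge2$, one may also take $T=\exp\big(O(\rad(\alpha\nu\gamma/240)\cdot\log^2(2/(\nu\gamma)))\big)$.
\end{enumerate}
\end{theorem}

Take $\nu$ to be a constant. For constant $\alpha$, part (a) recovers the running times of~\cite{DKM20} for $L_p$. It can be much faster than their reduction in other norms. For example, let $\cX$ be the $L_1$ ball and $K=\{w:\|w\|_\infty\le1,\ \sum_i|w_{i+1}-w_i|\le k\}$. The standard entropy bound for functions of bounded variation gives $\rad(\beta)=O(k/\beta^2)$. Binary search in each of $k/4$ blocks of coordinates forces $\Omega(k\log(d/k))$ online mistakes. For $k=\log d$ and fixed $\gamma$, our algorithm is therefore polynomial, while the reduction from online learning is quasi-polynomial.

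Part (b) says that allowing ratio $\alpha$ has the same effect as multiplying the margin by $\alpha$. For $L_\infty$ and $2\le\alpha\le1/\gamma$, it gives the exponent $O(\log^2(2/\gamma)/(\alpha\gamma)^2)$ on $d$, compared with $O(1/\gamma^2)$ in~\cite{DKM20}.

The scale $\alpha\gamma$ is the right one in every norm. The lower bound assumes the Satisfiability Hypothesis (SH), which says that 3SAT needs time $2^{n^{1-o(1)}}$; see Section~\ref{sec:background}.

\begin{theorem}[Running Time Lower Bound]\label{thm:hard}
Fix $\alpha\ge1$ and $0<a<1$. Suppose that an algorithm, given $N$, produces in time $2^{O(N^{1-a})}$ a norm, a domain, a number $\kappa>0$, and $N$ vectors witnessing $\sh(\kappa)\ge N$. Under randomized SH, no proper $\alpha$-agnostic learner for these instances with $\gamma=\kappa/(144\alpha)$ runs in time $2^{O(N^{1-a})}\poly(d/\eps)$. This holds even if the output is judged by its ordinary classification error.
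\end{theorem}

For fixed $\gamma,\nu,\alpha$, Fact~\ref{fact:elton} and the two theorems place the complexity, up to polynomial factors, between
\[
\exp\big(\sh(144\alpha\gamma)^{1-o(1)}\big)\qquad\text{and}\qquad\exp\big(O(\sh(c'\alpha\nu\gamma))\big),
\]
where $c'>0$ is absolute. The lower bound requires that shattered sets can be constructed.

Part (a) of Theorem~\ref{thm:alg} comes from a reduction that makes no reference to halfspaces. Let $\cZ$ be any space of examples. A hypothesis $h$ has an \emph{error set} $\Err(h)\subseteq\cZ$, in which we can test membership. This covers ordinary, margin and robust errors. A learner $\A$ maps every finite sequence of examples to a hypothesis. We say that $\A$ has \emph{rate $m$} on a distribution $P$, where $m\ge1$, if
\[
\E_{S\sim P^t}\big[P(\Err(\A(S)))\big]\le m/t\qquad\text{for all }t\ge1 .
\]

\begin{theorem}[Optimal Reduction to Realizable Learning]\label{thm:reduction}
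There is an algorithm that takes $m,\alpha,\eps$, samples from $\cD$ and black-box access to $\A$, and has the following guarantee. Suppose that $\cD(G)=1-\eta>0$ for an unknown set $G$, and that $\A$ has rate $m$ on $\cD$ conditioned on $G$. With probability $2/3$, the algorithm outputs a hypothesis $h$, returned by some call to $\A$, with
\[
\cD(\Err(h))\le\alpha\eta+\eps .
\]
It uses $\exp(O(m(L+L^2)))\poly(m/\eps)$ operations, and calls $\A$ on samples of size $O(m/\eps)$.

Conversely, for all sufficiently large $m$ and all $\alpha>1$, every algorithm with this guarantee makes $\frac12\exp(\Omega(m(L+L^2)))$ calls to $\A$, for some $\eps=\Theta(\min\{1,\alpha-1\})$.
\end{theorem}

An online learner with mistake bound $M\ge1$ yields a learner with rate $O(M)$, so our assumption is weaker than that of~\cite{DKM20}. Their overhead is $\exp(O(M\log(1/\delta)))$. The converse shows that the second logarithm is the necessary price of the weaker assumption. For VC classes it can be removed.

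\begin{theorem}[VC Classes]\label{thm:vc}
Let $\cC$ be a binary class of VC dimension $v\ge1$. Suppose that an oracle returns a concept consistent with a given sample, or reports that there is none. Then $\cC$ can be learned improperly to error $\alpha\cdot\opt+\eps$ with $(\frac{\alpha}{\alpha-1})^{O(v)}\poly(v/\eps)$ operations. Conversely, for some $\eps=\Theta(\min\{1,\alpha-1\})$, a learner that works for all such classes and oracles, with sample size depending only on $v,\alpha,\eps$, needs $\frac12(\frac{\alpha}{\alpha-1})^{v/2}$ oracle calls.
\end{theorem}

\subsection{Related Work}

The closest work is~\cite{DKM20}. We use its model, and its plan of repeating a fast procedure that guesses noiseless examples. Its predecessor~\cite{DKM19} treats the Euclidean margin, where it obtains an exponent of order $1/(\alpha\gamma)^2$. Improper learners for the Euclidean margin appear in~\cite{SSS10,BS12}, and robust learners under distributional assumptions in~\cite{LV25,LMV26}.

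The agnostic-to-realizable reduction of~\cite{HKLM22} runs the learner on all labelings of a sample. For a VC class there are $(1/\eps)^{O(v)}$ of these, so the degree of the polynomial in $1/\eps$ grows with $v$. Kearns and Li~\cite{KL93} instead draw samples until one contains no noise. That idea gives the case $\alpha\ge2$ of Theorem~\ref{thm:reduction}, but its exponent for $\alpha=1+\delta$ is of order $m/\delta$. Our retraining step is a randomized relative of iterative trimming~\cite{RD06}. Related algorithms for linear programs with violated constraints appear in~\cite{Mat95,AH08}.

Our realizable learner is bagging~\cite{Bre96}, analyzed by leave-one-out as in~\cite{HLW94}. Larsen~\cite{Lar23} proved that bagging with majority votes is an optimal PAC learner, and its stability is studied in~\cite{SBW24}. Theorem~\ref{thm:vc} uses Hanneke's learner~\cite{Han16} and Schapire's majority of three~\cite{Sch90}. The hardness proof adapts the biased long code reduction for hypergraph vertex cover~\cite{DGKR05}, with covering constraints written as examples in the manner of~\cite{ABSS97,DKM19}.

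\subsection{Organization}

Section~\ref{sec:upper} contains the algorithms. Section~\ref{sec:background} collects the results needed for hardness, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:open} lists what remains open.

\section{Upper Bound: From Realizable to Adversarially Robust Agnostic Learning}\label{sec:upper}

In each proof we describe a fast \emph{trial} that produces a good hypothesis with some small probability $q$. The algorithm runs $O(1/q)$ trials and keeps the hypothesis with least error on a fresh sample. A sample of size $O(\log(\text{number of candidates})/\eps^2)$ makes the loss from this choice at most $\eps/2$. If a trial needs an unknown power of two, we try all possible values.

We bound $q$ by a change of measure.

\begin{fact}\label{fact:kl}
If $P(E)\ge1/2$, then $Q(E)\ge\frac14\exp(-2\KL(P\|Q))$.
\end{fact}
\begin{proof}
By data processing, $\KL(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$.
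\end{proof}

The event may also depend on the learner's coins, which add nothing to the divergence.

\subsection{The General Reduction}

Let $P$ be $\cD$ conditioned on $G$, and let $\rho=\eta/(1-\eta)$. We would like to sample from $P$. Suppose that $h$ rarely errs on $G$. Either its total error is already below $\eta$, or its error set must contain nearly all of the noise. In the second case, thinning out that set brings $\cD$ close to $P$.

\begin{lemma}\label{lem:thin}
Suppose that $\cD(M)\ge\eta$ and $0<\theta\le1$. Let $Q$ be the law obtained by drawing from $\cD$ until an example is kept, where examples in $M$ are kept with probability $\theta$ and all others with probability one. Then
\[
\KL(P\|Q)\le\theta\rho+P(M)\ln(1/\theta).
\]
\end{lemma}
\begin{proof}
An example is kept with probability $Z=1-(1-\theta)\cD(M)\le1-\eta+\theta\eta$. The density $dP/dQ$ equals $Z/(1-\eta)$ on $G\setminus M$, and $Z/(\theta(1-\eta))$ on $G\cap M$. Hence
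\[
\KL(P\|Q)=\ln\frac Z{1-\eta}+P(M)\ln\frac1\theta\le\ln(1+\theta\rho)+P(M)\ln\frac1\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:reduction}]
Let $\delta=\alpha-1$. We may assume $\alpha\eta<1$, which is equivalent to $\delta\rho<1$. Let $p$ be the largest power of two not exceeding $\max\{\delta\rho,\eps/2\}$. It lies in $(\eps/4,1)$. Put
\[
J=\max\{0,\lceil\log_2(1/\delta)\rceil\},\qquad p_j=2^{J-j}p,\qquad t_j=\lceil2m/p_j\rceil .
\]
A trial proceeds as follows.
\begin{itemize}
\item Let $h_0$ be the output of $\A$ on $t_0$ examples from $\cD$.
\item For $j=0,\dots,J-1$, let $Q_j$ be the distribution in Lemma~\ref{lem:thin} with $M=\Err(h_j)$ and $\theta=2^{-j}$. Let $h_{j+1}$ be the output of $\A$ on $t_{j+1}$ examples from $Q_j$.
\item Return $h_0,\dots,h_J$ as candidates.
\end{itemize}

Call $h_j$ \emph{good} if $P(\Err(h_j))\le p_j$. If $p_j\ge1$, this is automatic. Otherwise $t_j\le3m/p_j$, and by Markov's inequality $t_j$ examples from $P$ would give a good $h_j$ with probability at least $1/2$. Since $\delta\rho<2p$, we also have
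\begin{equation}\label{eq:rho}
2^{-j}\rho\le2p_j\min\{1,1/\delta\}.
\end{equation}

The first $t_0$ examples all lie in $G$ with probability $(1+\rho)^{-t_0}\ge e^{-\rho t_0}$, and conditioned on this they are i.i.d.\ from $P$. By~\eqref{eq:rho}, $h_0$ is good with probability at least $\frac12\exp(-6m\min\{1,1/\delta\})$.

Suppose that $h_j$ is good. If $\cD(\Err(h_j))<\eta$, the trial has already succeeded. Otherwise, when $p_{j+1}<1$, Lemma~\ref{lem:thin} and~\eqref{eq:rho} give
\[
\KL\big(P^{t_{j+1}}\|Q_j^{t_{j+1}}\big)\le\frac{6m}{p_j}(2p_j+jp_j)=6m(j+2).
\]
By Fact~\ref{fact:kl}, $h_{j+1}$ is good with probability at least $\frac14e^{-12m(j+2)}$. Finally, a good $h_J$ satisfies
\[
\cD(\Err(h_J))\le\eta+(1-\eta)p\le\alpha\eta+\eps/2 .
\]
Both $J$ and $\min\{1,1/\delta\}$ are $O(L)$, so the trial succeeds with probability $\frac12\exp(-O(m(L+L^2)))$. One draw from $Q_j$ takes at most $2^j\le e^L$ draws from $\cD$ in expectation. Stopping the algorithm at a large constant multiple of its expected running time gives the stated bound.
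\end{proof}

\subsection{A Proper Realizable Learner in Every Norm}

The reduction needs a learner with error $m/t$. A bound of $m\log t/t$ would put a factor $\log(1/\eps)$ in the exponent. We get the required rate by averaging consistent solutions.

A \emph{constraint} is a pair $(z,b)\in\cX\times\R$. A vector $w$ satisfies it if $\ip wz\ge b$, and \emph{violates it by $\tau$} if $\ip wz<b-\tau$.

\begin{lemma}\label{lem:bag}
For every $\beta>0$ there is an algorithm $\mathrm{Bag}_\beta$ that maps any $t$ constraints to a vector in $K$ in time $\poly(dt/\beta)$, with the following property. Let $P$ be a distribution on constraints that are all satisfied by some $w^*\in K$. If $\Err(w)$ is the set of constraints that $w$ violates by $4\beta$, then $\mathrm{Bag}_\beta$ has rate $\rad(\beta)$ on $P$.
\end{lemma}
\begin{proof}
Convex programming gives a deterministic procedure $\mathrm{Fit}$ that maps a multiset of constraints to a vector in $K$. Whenever the multiset is satisfiable in $K$, the output violates none of its constraints by $\beta$. The algorithm draws $\lceil2\beta^{-2}\ln(2t)\rceil$ independent uniformly random subsets of its input, runs $\mathrm{Fit}$ on each, and returns the average.

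First consider the exact average over all subsets. Fix constraints $(z_i,b_i)$, $i\in[t+1]$, satisfied by $w^*$. Let $R$ be a uniformly random subset of $[t+1]$, and let $w_R$ be the output of $\mathrm{Fit}$ on $R$. Then $\bar w_i=\E[w_R\mid i\notin R]$ is the exact average on the sample with constraint $i$ left out. Let
\[
I=\{i:\ip{\bar w_i}{z_i}<b_i-3\beta\}.
\]
This set does not depend on $R$. Put $\sigma_i=1$ if $i\in R$ and $\sigma_i=-1$ otherwise. For $i\in I$,
\[
\E[\sigma_i\ip{w_R}{z_i}]=\tfrac12\E[\ip{w_R}{z_i}\mid i\in R]-\tfrac12\ip{\bar w_i}{z_i}\ge\tfrac12(b_i-\beta)-\tfrac12(b_i-3\beta)=\beta .
\]
Summing over $I$ and using $w_R\in K$ gives $\beta|I|\le\E\|\sum_{i\in I}\sigma_iz_i\|$. Therefore $|I|\le\rad(\beta)-1$. By exchangeability, the exact average on $t$ i.i.d.\ constraints violates a fresh constraint by $3\beta$ with probability at most $(\rad(\beta)-1)/(t+1)$.

For a fixed test constraint, $\ip{w_R}z\in[-1,1]$. By Hoeffding's inequality, the sampled average falls more than $\beta$ below the exact one with probability at most $1/t$. Adding the two probabilities proves the lemma.
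\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Regard an example $(x,y)$ as the constraint $(yx,\gamma)$. Choose $w^*\in K$ with $\err_\gamma(w^*)\le\opt_\gamma+\eps/(2\alpha)$, and let $G$ be the set of constraints it satisfies. If $\cD(G)=0$, any output suffices. Otherwise apply Theorem~\ref{thm:reduction} with $\A=\mathrm{Bag}_{\nu\gamma/4}$ and accuracy $\eps/2$.
\end{proof}

\subsection{Larger Approximation Ratios}

Noisy examples that miss the margin by $O(\alpha\nu\gamma)$ cost only a factor $O(\alpha)$ under the hinge loss. It therefore suffices to locate the deeper noise, which is separated from the clean examples by a wider gap. The dual of the hinge program tells us where to look for it.

We need to compare Rademacher dimensions at different scales.

\begin{fact}\label{fact:scale}
If $\rad(\beta)\ge2$ and $r$ is a positive integer, then $r\cdot\rad(\beta)\le2\rad(\beta/\sqrt{2r})$.
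\end{fact}
\begin{proof}
Take $k=\rad(\beta)-1\ge1$ vectors as in the definition, and repeat each $r$ times. A sum of $r$ random signs is symmetric and has expected absolute value at least $\sqrt{r/2}$. By Jensen's inequality, the new Rademacher average is at least $\sqrt{r/2}\,\beta k=(\beta/\sqrt{2r})\,rk$. Thus $\rad(\beta/\sqrt{2r})\ge rk\ge r\cdot\rad(\beta)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Part (a) covers $2\le\alpha<16$, so assume $\alpha\ge16$. By the VC bound for affine halfspaces, $O(d\alpha^2/\eps^2)$ samples estimate all margin errors to within $\eps/(4\alpha)$. We may therefore take $\cD$ to be an explicit empirical distribution on points $z=yx$, and aim for error $\alpha\eta+\eps/2$, where $\eta=\opt_\gamma$. Errors of candidates can now be computed exactly.

Let $w^*$ attain $\eta$. Write $s(z)=\gamma-\ip{w^*}z\le2$ and $G=\{z:s(z)\le0\}$. Let $\lambda$ be the smallest power of two that is at least $\max\{\eta,\eps/(2\alpha)\}$, and put
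\[
a=\alpha/16,\qquad u=a\nu\gamma,\qquad \gamma'=(1-\nu/2)\gamma,\qquad M=\rad(u/15),\qquad\ell=\ln\frac2{\nu\gamma}.
\]
It suffices to reach error $8a\lambda$, so we may assume $8a\lambda<1$. A \emph{scale} is a number $v\in\{u,2u,4u,\dots\}$ less than $2$. There are $\Lambda=O(\ell)$ scales. For each of them let
\[
B_v=\{z:v<s(z)\le2v\},\qquad\mu_v=\frac{u\lambda}{2v\Lambda},\qquad f_v=\frac{a\mu_v}2\le1,\qquad m_v=2M\Big(\frac uv\Big)^2 .
\]

\paragraph{The trial.} We maintain a set $U$ of discarded points, initially empty. By the minimax theorem,
\[
\min_{w\in K}\E\big[\mathbf 1_{z\notin U}(\gamma'-\ip wz)_+\big]=\max_{0\le\omega\le\mathbf 1_{U^c}}\big(\gamma'\,\E[\omega(z)]-\|\E[\omega(z)z]\|\big).
\]
Each round solves both programs to accuracy $u\lambda/2$. If it finds $w$ with value at most $3u\lambda$, the trial returns $w$. Otherwise it has found $\omega$ with value at least $2u\lambda$. Let $\cD_\omega$ be $\cD$ reweighted in proportion to $\omega$. The round continues as follows.
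\begin{itemize}
\item Guess a scale $v$ uniformly at random.
\item Draw $t=\lceil8m_v/f_v\rceil$ independent constraints. With probability $1-f_v/2$, a constraint is $(z,\gamma)$ with $z\sim\cD$. Otherwise it is $(-z,v-\gamma)$ with $z\sim\cD_\omega$.
\item Let $\hat w$ be the output of $\mathrm{Bag}_{v/10}$, and add $W=\{z:\ip{\hat w}z<\gamma-v/2\}$ to $U$.
\end{itemize}
The trial gives up after $1+8\Lambda/u$ rounds.

\paragraph{The dual solution sees deep noise.} Since $w^*\in K$,
\[
2u\lambda\le\E[\omega(z)(\gamma'-\ip{w^*}z)]=\E[\omega s]-\tfrac12\nu\gamma\,\E[\omega].
\]
We have $s\le0$ outside a set of mass at most $\lambda$. This has two consequences. First, $\E[\omega]\le4\lambda/(\nu\gamma)$. Second, $\E[\omega s\mathbf 1_{s>u}]\ge u\lambda$. In particular, this case cannot occur when $u\ge2$, and some scale $v$ satisfies $\E[\omega\mathbf 1_{B_v}]\ge\mu_v$. For that scale,
\[
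\cD_\omega(B_v)\ge\frac{u\nu\gamma}{8v\Lambda}\ge e^{-O(\ell)}.
\]
A point of $G$ and a point of $B_v$ are at distance more than $v$, so one of them has norm at least $v/2$. Hence $\rad(v/10)\ge2$, and Fact~\ref{fact:scale} with $r=(v/u)^2$ gives $2\le\rad(v/10)\le m_v$.

\paragraph{Probability of progress.} Call the round \emph{successful} if it guesses this scale, and
\[
\cD(W\cap G)\le f_v,\qquad\cD((W\cap B_v)\setminus U)\ge\mu_v/2 .
\]
Let $Q$ be the law of one constraint in the round. Let $P$ be the same mixture, with the draw from $\cD$ conditioned on $G$ and the draw from $\cD_\omega$ conditioned on $B_v$. Then $w^*$ satisfies every constraint in the support of $P$.

If the constraints came from $P$, Lemma~\ref{lem:bag} and Markov's inequality would show, with probability at least $1/2$, that $\hat w$ violates at most an $f_v/4$ fraction of $P$ by $0.4v$. A point of $G$ inside $W$ gives such a violation, and so does a point of $B_v$ outside $W$. Thus $W$ would contain at most an $f_v$ fraction of $G$ and at least half of the $\omega$-mass of $B_v$. Since $\omega\le\mathbf 1_{U^c}$, the round would be successful.

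We have $t\le9m_v/f_v$, $\eta\le1/8$ and $\lambda/f_v\le4\Lambda v/u$. By convexity of the divergence,
\[
\KL(P^t\|Q^t)\le t\big(2\lambda+O(f_v\ell)\big)=O(m_v\ell v/u)=O(M\ell^2\mu_v/\lambda).
\]
By Fact~\ref{fact:kl}, the round is successful with probability at least $\exp(-O(M\ell^2\mu_v/\lambda))$. The factor $1/(4\Lambda)$ is absorbed because $m_v\ell v/u\ge2\ell$.

\paragraph{Conclusion.} A successful round discards new noise of mass at least $\mu_v/2$. Along any sequence of successful rounds we therefore have $\sum\mu_v\le2\lambda$. Since $\mu_v\ge u\lambda/(4\Lambda)$, there are at most $8\Lambda/u$ such rounds. By induction on the remaining noise mass, all rounds before the trial returns are successful with probability $\exp(-O(M\ell^2))$.

In that event $\cD(U)\le\lambda+\sum f_v\le2a\lambda$. A point outside $U$ with margin below $(1-\nu)\gamma$ has hinge loss at least $\nu\gamma/2$. The returned vector thus satisfies
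\[
\err_{(1-\nu)\gamma}(w)\le2a\lambda+\frac{3u\lambda}{\nu\gamma/2}=8a\lambda.\qedhere
\]
\end{proof}

\subsection{VC Classes}

On $t$ realizable examples, Hanneke's learner~\cite{Han16} makes $\poly(t)$ oracle calls and has error $O((v+\log(1/\tau))/t)$ with probability $1-\tau$, for every $\tau$. It therefore has rate $m=O(v)$ on every realizable distribution. We take $m\ge v$. If the oracle reports inconsistency, we let the learner output a constant function.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:vc}]
Fix $c^*\in\cC$ with error $\eta$ arbitrarily close to $\opt$. Let $G=\{(x,y):c^*(x)=y\}$ and let $B$ be its complement. For $\alpha\ge2$, apply Theorem~\ref{thm:reduction}. Otherwise let $\delta=(\alpha-1)/10$, and let $\lambda$ be the smallest power of two that is at least $\max\{\eta,\eps/4\}$.

A \emph{Poisson sample} from a finite measure $\mu$ of total mass $|\mu|$ consists of $T\sim\mathrm{Poisson}(|\mu|)$ i.i.d.\ draws from $\mu/|\mu|$. Its restrictions to disjoint sets are independent Poisson samples. If $\mu$ is supported on $G$, the learner's output $h$ on such a sample satisfies
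\begin{equation}\label{eq:poisson}
\E[\mu(\Err(h))]\le|\mu|\cdot\E\Big[\frac{2m}{T+1}\Big]\le2m .
\end{equation}

For a set $M$ with $\cD(M)\le2\lambda$, define $\mathrm{Focus}(M)$ as follows. Let $\omega$ equal $1/\delta$ on $M$ and $1$ elsewhere. Draw a Poisson sample from $(8m/\lambda)\,\omega\cD$, and give up if more than $64m/\delta$ examples lie in $M$. List all labelings by $\cC$ of the examples in $M$, by branching with the oracle. Sauer's lemma bounds their number by $(1/\delta)^{O(v)}$. Guess one, delete the examples in $M$ that disagree with it, and run the learner on the rest.

We claim that, with probability $\delta^{O(v)}$, the output $h$ satisfies
\begin{equation}\label{eq:focus}
\int_{G\cap\Err(h)}\omega\,d\cD\le\lambda .
\end{equation}
By~\eqref{eq:poisson} and Markov's inequality, running the learner on the part of the sample in $G$ gives~\eqref{eq:focus} with probability at least $3/4$. The size test passes with probability at least $3/4$. Independently of these events, the sample avoids $B\setminus M$ with probability at least $e^{-8m}$. If we then guess the labeling of $c^*$, the remaining examples are exactly those in $G$. This proves the claim.

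Let $h_1=\mathrm{Focus}(\emptyset)$ and $h_2=\mathrm{Focus}(\Err(h_1))$. With probability $\delta^{O(v)}$, both have error at most $2\lambda$, and
\[
\cD(G\cap\Err(h_1)\cap\Err(h_2))\le\delta\lambda .
\]
The region $\Delta=\{x:h_1(x)\ne h_2(x)\}$ then has mass at most $4\lambda$. Draw $O(v/(\delta^3\lambda))$ examples and keep the first $O(v/\delta^2)$ that lie in $\Delta$. Find an empirical risk minimizer $h_3\in\cC$ on them, again by listing $(1/\delta)^{O(v)}$ labelings. With constant probability, the error mass of $h_3$ in $\Delta$ is at most $\cD(B\cap\Delta)+4\delta\lambda$. This follows from the VC bound if $\cD(\Delta)\ge\delta\lambda$, and is trivial otherwise.

Outside $\Delta$, the majority of $h_1,h_2,h_3$ errs only where both $h_1$ and $h_2$ do. Inside $\Delta$ it equals $h_3$. Its error is at most
\[
\cD(B\setminus\Delta)+\delta\lambda+\cD(B\cap\Delta)+4\delta\lambda=\eta+5\delta\lambda\le\alpha\eta+\eps/4.\qedhere
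\]
\end{proof}

\section{Additional Background for the Hardness Result}\label{sec:background}

The lower bound of~\cite{DKM20} assumes Gap-ETH. The Exponential Time Hypothesis has since been refuted by slightly subexponential algorithms; see the account in~\cite{MIT26}. We use the following weaker assumption, which is consistent with those algorithms.

\begin{hypothesis}[Randomized SH~\cite{SH90,MIT26}]
For every $c>0$, no bounded-error randomized algorithm decides 3SAT on formulas of size $n$ in time $O(2^{n^{1-c}})$.
\end{hypothesis}

A Label Cover instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma,\Sigma'$, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. A labeling $\phi$ satisfies $e=(u,v)$ if $\pi_e(\phi(u))=\phi(v)$. The \emph{value} is the largest fraction of edges that a labeling satisfies.

\begin{theorem}[\cite{MR10}]\label{thm:mr}
For every constant $\mu>0$, there is a polynomial-time reduction from 3SAT formulas of size $n$ to Label Cover instances with $n^{1+o(1)}$ edges and alphabets of constant size. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\mu$.
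\end{theorem}

Write $\mu_p$ for the law of a subset of $\Sigma$ that contains each element independently with probability $p$. Talagrand's two-point inequality~\cite[Theorem 3.1.1]{Tal95} implies the following for every nonempty $\cF\subseteq2^\Sigma$:
\begin{equation}\label{eq:tal}
\Pr_{S\sim\mu_p}\big[\,|S\setminus(F\cup F')|\ge k\text{ for all }F,F'\in\cF\,\big]\le2^{-k}\mu_p(\cF)^{-2}.
\end{equation}

\begin{lemma}\label{lem:cover}
If $\mu_{1/r}(\cF)\ge1/2$, then some $2r$ members of $\cF$, possibly repeated, cover all but at most $r\lceil\log_2(8r)\rceil$ elements of $\Sigma$.
\end{lemma}
\begin{proof}
Assign each element independently to one of $r$ parts. Each part has law $\mu_{1/r}$. Apply~\eqref{eq:tal} with $k=\lceil\log_2(8r)\rceil$. With probability at least $1-4r2^{-k}\ge1/2$, every part is covered by two members of $\cF$, up to fewer than $k$ elements.
\end{proof}

\section{Running Time Lower Bounds}\label{sec:lower}

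We first prove hardness for a system of linear tests, and then place the tests on a shattered set. A \emph{test} is a vector $q$ with $\|q\|_1\le1$. A vector $z$ \emph{passes} it if $\ip zq>0$.

\begin{theorem}[Hardness Reduction]\label{thm:tests}
Fix $\alpha\ge1$. A polynomial-time algorithm maps a 3SAT formula of size $n$ to a number $\eps^*\ge1/\poly(n)$ and an explicit distribution on tests in $\R^N$, where $N=n^{1+o(1)}$, such that:
\begin{itemize}
\item (Completeness) If the formula is satisfiable, some $z\in\{0,1\}^N$ has $\Pr_q[\ip zq<\frac1{144\alpha}]\le\eps^*/\alpha$.
\item (Soundness) Otherwise, every $z\in\R^N$ fails with probability greater than $2\eps^*$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a formula, build the tests and the vectors $v_1,\dots,v_N$. Map a test $q$ to the example $(-\sum_iq_iv_i,-1)$. The point lies in $\cX$ because $\cX$ is symmetric and convex. A halfspace $w$ classifies it correctly exactly when $(\ip w{v_i})_{i\le N}$ passes $q$.

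For $z\in\{0,1\}^N$, the functional $\sum_ia_iv_i\mapsto\kappa\sum_ia_iz_i$ has norm at most one. By Hahn--Banach it extends to some $w\in K$, whose margin on the example is $\kappa\ip zq$. A satisfiable formula thus gives $\opt_\gamma\le\eps^*/\alpha$, and the learner with $\eps=\eps^*$ finds, with probability $2/3$, a halfspace with error at most $2\eps^*$. For an unsatisfiable formula no such halfspace exists. The error can be computed exactly, so we decide 3SAT in time $2^{O(N^{1-a})}=2^{n^{1-a+o(1)}}$. This contradicts randomized SH.
\end{proof}

\subsection{The Reduction}

Let $r=\lceil8\alpha\rceil\le9\alpha$ and $s=r\lceil\log_2(8r)\rceil$. Apply Theorem~\ref{thm:mr} with $\mu=1/(5s^2)$. There is one coordinate $0$, and one coordinate $(u,F)$ for each $u\in U$ and $F\subseteq\Sigma$. Thus $N=n^{1+o(1)}$. Writing $\mathbf e$ for standard basis vectors, the tests are as follows.
\begin{enumerate}
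\item The test $\mathbf e_0$.
\item Take edges $e=(u,v)$ and $e'=(u',v)$, possibly equal, and sets $F_1,\dots,F_{2r},F'_1,\dots,F'_{2r}\subseteq\Sigma$ with
\[
\pi_e\Big(\Sigma\setminus\bigcup_iF_i\Big)\cap\pi_{e'}\Big(\Sigma\setminus\bigcup_iF'_i\Big)=\emptyset .
\]
For every such choice, include the test
\[
\frac1{4r+1}\Big(\sum_i\mathbf e_{u,F_i}+\sum_i\mathbf e_{u',F'_i}-\frac12\mathbf e_0\Big).
\]
\item The random test $\frac12(\frac1{8r}\mathbf e_0-\mathbf e_{u,F})$, where $u$ is the left endpoint of a uniform edge and $F\sim\mu_{1/r}$.
\end{enumerate}
Let $R\le\poly(n)$ be the number of tests of the first two types. Each of them has probability $1/(R+1)$, and the third type has total probability $1/(R+1)$. Put $\eps^*=1/(8(R+1))$.

\subsection{Completeness}

Let $\phi$ satisfy every edge. Set $z_0=1$ and $z_{u,F}=\mathbf 1[\phi(u)\in F]$. The first test has value one. In a test of the second type, $\phi(u)$ and $\phi(u')$ have the same projection, so at least one of them lies in one of the corresponding sets. The value is therefore at least $1/(8r+2)$. A test of the third type has value $1/(16r)$ unless $\phi(u)\in F$, which has probability $1/r$.

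All these values are at least $1/(144\alpha)$. The exceptional probability is $1/(r(R+1))\le\eps^*/\alpha$.

\subsection{Soundness}

Suppose that $z$ fails with probability at most $2\eps^*$. It then passes every test of the first two types, and fails the third type with conditional probability at most $1/4$. In particular $z_0>0$.

Let $\cF_u=\{F:z_{u,F}<z_0/(8r)\}$, and call $u$ \emph{heavy} if $\mu_{1/r}(\cF_u)\ge1/2$. By Markov's inequality, at least half of the edges have a heavy left endpoint. For each heavy $u$, Lemma~\ref{lem:cover} gives $2r$ members of $\cF_u$ that leave a set $S_u$ of at most $s$ labels uncovered.

Let $e=(u,v)$ and $e'=(u',v)$ have heavy left endpoints. Then $\pi_e(S_u)\cap\pi_{e'}(S_{u'})\ne\emptyset$. Otherwise the chosen sets define a test of the second type, and its $4r$ coordinates sum to less than $z_0/2$, so $z$ fails it. Taking $e=e'$ shows that $S_u\ne\emptyset$.

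Label each heavy $u$ by a uniform element of $S_u$. Each $v$ picks a uniform incident edge $e'=(u',v)$ and, if $u'$ is heavy, takes the projection of an independent uniform element of $S_{u'}$. All other labels are arbitrary. For a uniform edge $(u,v)$, the Cauchy--Schwarz inequality shows that $u$ and $u'$ are both heavy with probability at least $1/4$. The edge is then satisfied with probability at least $1/s^2$. The value is thus at least $1/(4s^2)>\mu$, so the formula is satisfiable. This proves Theorem~\ref{thm:tests}.\qed

\subsection{Optimality of the Black-Box Reductions}

The remaining lower bounds are unconditional. In each, the oracle has a default answer that does not depend on a hidden set $G$, and departs from it on any fixed query with probability at most $q$. Run the algorithm with default answers. If it makes fewer than $1/(2q)$ queries, a union bound shows that the true run is identical with probability more than $1/2$.

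\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:reduction}]
Let $\delta=\alpha-1$. First suppose that $\delta>1/2000$, so that $L+L^2=O(1/\alpha)$. Let $\cD$ be uniform on a sufficiently large finite set, and let $G$ be a random subset of a fixed density between $1-1/(2\alpha)$ and $1-1/(3\alpha)$. If its input contains at least $m$ distinct points, all in $G$, the learner returns a hypothesis that is correct exactly on $G$. By default it returns one that errs everywhere. This learner has rate $m$ when the domain is large enough. The default answer is unacceptable for $\eps=1/4$, and $q\le e^{-m/(3\alpha)}$.

Now let $\delta\le1/2000$ and $\eps=\delta/2$. Let $J\ge2$ be the largest integer with $10^{-J-1}\ge2\delta$, so $J=\Theta(L)$. Let $\cD$ be uniform on $k$ disjoint copies of $[0,1)$, called blocks. A \emph{level-$j$ interval} has the form $[i10^{-j},(i+1)10^{-j})$ for an integer $i$. Independently in each block, choose $I_1,\dots,I_{J+1}$ in order, where $I_j$ is uniform among the level-$j$ intervals disjoint from the earlier ones. There are at least $\frac89 10^j$ choices for $I_j$. Let $G$ be the union of all chosen intervals, so $1/10\le\cD(G)\le1/9$.

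The learner decodes each block greedily. For $j=1,\dots,J$, it takes the level-$j$ interval $\hat I_j$ that contains the most sample points among those disjoint from $\hat I_1,\dots,\hat I_{j-1}$. If all $J$ intervals are right in at least half of the blocks, it returns a hypothesis that is correct exactly on $G$. By default it returns one that is correct exactly on the decoded intervals. A default hypothesis has error at least $\eta+10^{-J-1}>\alpha\eta+\eps$.

We check the rate. In a given block, let $E_j$ be the event that $I_j$ contains no more sample points than the later intervals together. The first decoding error can occur at level $j$ only if $E_j$ holds. A clean example falls in $I_j$ with probability $p_j\ge10^{-j}/k$, and in the later intervals with probability at most $p_j/9$. Apply Markov's inequality to $3$ raised to the difference of the two counts. This gives
\[
\Pr[E_j]\le\Big(1-\frac23p_j+\frac29p_j\Big)^t\le e^{-4p_jt/9}.
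\]
A block whose first error is at level $j$ misses mass at most $\frac{10}9 10^{-j}/k$ of $G$. A correctly decoded block misses $10^{-J-1}/k$, which is smaller than each of these bounds. Under the default answer, correctly decoded blocks are a minority. The expected missed mass is therefore at most
\[
\frac{20}9\sum_{j\ge1}10^{-j}\exp\Big(-\frac{4t}{9k}10^{-j}\Big)=O(k/t).
\]
So the learner has rate $m$ for some $k=\Theta(m)$.

A fixed query decodes a given block correctly with probability at most $\prod_{j\le J}\frac98 10^{-j}\le10^{-J^2/2}$. Hence $q\le2^k10^{-kJ^2/4}=\exp(-\Omega(mL^2))$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vc}]
Let $\eta=\frac1{2(2\alpha-1)}$, $g=\frac12-\eta$ and $\eps=g/4$. Then $\alpha\eta+\eps=\frac12-\frac g4$. The marginal is uniform on $[N]$, and we let $N\to\infty$. Independently, each point is positive and in $G$ with probability $g$, positive and outside $G$ with probability $\eta$, and negative and outside $G$ with probability $1/2$.

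The class consists of $G$ and all sets of size less than $v$. Its VC dimension is at most $v$, and with high probability $\opt\le\eta+o(1)$. On a noncontradictory sample with fewer than $v$ distinct positive points, the oracle returns the set of those points. Otherwise it returns $G$ if $G$ is consistent, and by default it reports inconsistency.

Conditioned on the training sample, points belong to $G$ independently, each with probability at most $2g$. Hence $q\le(2g)^v$. With default answers, the output is independent of the labels of unseen points, which are uniform. Its error is then $\frac12-o(1)$ with high probability, which is too large. The learner therefore needs at least
\[
\frac12(2g)^{-v}=\frac12\Big(1+\frac1{2(\alpha-1)}\Big)^v\ge\frac12\Big(\frac\alpha{\alpha-1}\Big)^{v/2}
\]
oracle calls.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

For fixed parameters, the cost of proper robust agnostic learning is governed in every norm by the shattering dimension at scale $\Theta(\alpha\gamma)$. For general learning problems, the black-box cost of noise is exponential in the realizable rate. Several gaps remain.
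\begin{itemize}
\item When $\gamma$ is not fixed, $\rad$ can exceed $\sh$ by a factor polynomial in $1/\gamma$. Is there a proper learner whose exponent is within polylogarithmic factors of $\sh$?
\item The exponent in Theorem~\ref{thm:hard} is tight only up to the power $1-o(1)$. The theorem therefore says nothing when $\sh=O(\log d)$, where our algorithm is already polynomial. What is the optimal degree of that polynomial for a general norm?
\item The lower bound in Theorem~\ref{thm:reduction} uses a learner whose guarantee holds only on the clean distribution. Does the factor $L^2$ remain necessary when the learner has rate $m$ on every realizable distribution?
\end{itemize}

\end{document}
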